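# On the cost of learning decision lists exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm of Castro learns a decision list of $t$ terms, taken from a known set of $s$ terms, with $st+1$ equivalence queries. When the terms have low Kolmogorov complexity, the set is first obtained by sampling the universal distribution. We determine how cheap these two stages can be, without unproved assumptions. Learning $k$-decision lists by $k$-decision lists takes $\Theta(n^{2k})$ queries. The bound $st$ is optimal up to polylogarithmic factors even if the queries may be weighted thresholds of quasi-polynomially many arbitrary monomials. For terms of complexity $c\log n$, we show that $O(n^c\log n)$ examples and $O(n^ct)$ queries suffice, and that both numbers are optimal up to polylogarithmic factors. With fewer examples, polynomially many queries are still enough, but the running time must exceed every computable function.

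## 1 Introduction

In Angluin's model of exact learning [1], a learner proposes hypotheses, and a teacher either accepts them or returns counterexamples. In the simple pac model of Li and Vitányi [16], the learner receives examples drawn from the universal distribution, which favors strings with short descriptions.

A decision list [22] over $n$ Boolean variables is a sequence of terms $\langle M,e\rangle$, where $M$ is a monomial and $e$ is a bit, called the label. The last monomial is the constant 1. An assignment receives the label of the first term whose monomial it satisfies. In a $k$-decision list every monomial has at most $k$ literals. In a $\log n$-decision list every monomial has Kolmogorov complexity at most $c\log n$, for a constant $c$.

Castro [6] proved that $\log n$-decision lists are simple pac-learnable by combining the two models. His first stage draws $O(n^{c+2})$ examples and builds a set $G$ of $s=O(n^{2c+4})$ terms that probably contains the $t$ terms of the target. His second stage identifies the target exactly with $st+1$ equivalence queries.

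Both stages look wasteful. Given $G$, the target is described by about $t\log s$ bits, yet the second stage may try every term in every position. The first stage ignores the labels, and only collects monomials that could be enumerated without any examples. We ask whether these costs are necessary, and prove the following.

1. For fixed $w\ge k$, learning $k$-decision lists of $t$ terms by $w$-decision lists takes $\Theta(n^kt)$ queries, for all $t$ between a constant and $n^k$ (Theorem 3.2).
2. For a suitable $G$, at least $st/\mathrm{polylog}(S)$ queries are needed when each query may be a weighted threshold of any $S\ge s$ monomials and $t\ge\mathrm{polylog}(S)$ (Theorem 3.5). This covers decision lists of any width. It also covers Winnow, Perceptron and linear programming over monomial features.
3. For $\log n$-decision lists, the right costs are $n^c$ examples and $n^ct$ queries, up to polylogarithmic factors. The examples can be dispensed with, but only at the price of busy beaver running time. No superlogarithmic bound on the complexity of the terms allows polynomial exact learning (Theorem 4.4 and Corollary 4.5).

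To our knowledge, no lower bound above the order of $s\log s$ was known for lists over $s$ terms. Earlier work is compared with ours in Section 5.

## 2 Preliminaries

Logarithms are to base 2.

**Definition 2.1** A *threshold formula* $h$ is given by a sum $p=\sum_{i=1}^S\lambda_iM_i$ of monomials with real weights, and $h(x)=1$ iff $p(x)>0$. Its *size* is $S$. Its *degree* is the largest number of literals in one of its monomials.

A decision list is a threshold formula over the same monomials: give the $i$th term weight $2^{-i}$ or $-2^{-i}$, according to its label.

Learners may toss coins. The target is fixed in advance, and the teacher may choose each counterexample knowing all queries so far. A learner *learns* a class within given bounds if, for every target and teacher, it is answered "yes" within these bounds with probability at least $2/3$. A learner need not be computable unless we call it a *program*. Programs use rational weights.

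**Theorem 2.2** ([6], Lemma 3.1 and its proof) Let $G$ be a set of $s$ terms containing the $t$ terms of the target. Given $G$, the algorithm *Learn_Dlist* identifies the target in time polynomial in $s$ and $n$. It asks at most $st+1$ queries, each a list of terms of $G$.

**Theorem 2.3** (A. A. Markov; see [21]) If a real polynomial $\varphi$ of degree at most $w$ maps $[0,J]$ into an interval of length $\Delta$, then $|\varphi'|\le w^2\Delta/J$ on $[0,J]$.

For Kolmogorov complexity we refer to [18]. Let $K(x|n)$ be prefix complexity given $n$, and let $\mu(x|n)$ be a universal enumerable conditional semimeasure. The coding theorem says that $\mu(x|n)=\Theta(2^{-K(x|n)})$. Hence every enumerable conditional semimeasure is $O(2^{-K(x|n)})$. The mass
$$Z_n=\sum_{x\in\{0,1\}^n}\mu(x|n)$$
is at least a constant $\alpha>0$, because $K(0^n|n)=O(1)$. The universal distribution on $\{0,1\}^n$ is $\mathbf m_n(x)=\mu(x|n)/Z_n$.

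**Definition 2.4** $\mathcal D(n,\kappa)$ is the class of decision lists over $n$ variables whose monomials all satisfy $K(M|n)\le\kappa$. The busy beaver value $BB(j|n)$ is the largest integer $T$ with $K(T|n)\le j$, or 0 if there is none.

The $\log n$-decision lists are the classes with $\kappa=\lfloor c\log n\rfloor$. Conditioning on $n$ changes complexities by $O(\log n)$, so it only shifts $c$.

Section 3 builds a random target on which the learner must solve many search problems in succession, each among nearly all the terms. Section 4 applies this construction to $\mathcal D(n,\kappa)$.

## 3 Lists over a given set of terms

Our targets are assembled from *tokens*. Each token owns a sequence of terms, called its *block*. The construction has $R$ rounds. In each round there is a *live tree*, determined by the earlier rounds, whose nodes carry distinct tokens that have not been spent. For a leaf $\ell$, let $P(\ell)$ be the concatenation of the blocks on the path from $\ell$ to the root, with the block of $\ell$ first.

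```
function Build_target (R) ret f : decision_list
f := the empty list
for i = 1, ..., R do
    Choose a leaf l_i of the live tree uniformly at random
    Append P(l_i) to f
    Mark the tokens on this path, and their terms, as spent
    Renew the live tree
endfor
Append <1,0> to f
return f
endfunction
```

The blocks and the renewal rule will depend on the application. The point of the tree is that its root token enters the target whichever leaf is chosen, while a round spends only one path.

In a given round, a *refutation* of a hypothesis $h$ consists of an assignment $y$ and a set $A$ of live nodes such that:

- $y$ satisfies no spent term;
- for every leaf $\ell\notin A$, some term of $P(\ell)$ is satisfied by $y$, and the first such term has label $1-h(y)$.

To find refutations we use the set $B(A)$ formed by the root and the live children of nodes of $A$, with the nodes of $A$ removed. It has the following property.

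> $(*)$ For every leaf $\ell\notin A$, the first node of $A\cup B(A)$ on the path from $\ell$ to the root belongs to $B(A)$.

Indeed, such a node exists because the root is in $A\cup B(A)$. If it belonged to $A$, it would differ from $\ell$, and the preceding node of the path would be in $A\cup B(A)$ too.

**Lemma 3.1** Suppose that in every round the live tree has at least $L$ leaves, and every allowed hypothesis has a refutation with $|A|\le a$. Then there is a teacher for the random target from whom every learner receives at least $\frac R2\lfloor\frac L{20a}\rfloor$ counterexamples before any "yes", with probability at least $9/10$.

**Proof** We may assume that the learner keeps asking until it is answered "yes". Fix a refutation for each hypothesis and each history of earlier rounds.

The teacher keeps a counter $i$, initially 1. On query $h$ it takes the refutation $(y,A)$ of $h$ for round $i$. If $\ell_i\notin A$, then $y$ is a counterexample and the teacher returns it. Otherwise it increases $i$ and tries again with the same $h$. Once $i>R$, it answers in any correct way.

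Put $\lambda=\lfloor L/(20a)\rfloor$. Call round $i$ *short* if the counter leaves the value $i$ after fewer than $\lambda$ counterexamples at that value. Fix the learner's coins and $\ell_1,\dots,\ell_{i-1}$. They determine the dialogue until the counter reaches $i$. They also determine the successive sets $A_1,A_2,\dots$ met while it stays there. A short round requires $\ell_i\in A_1\cup\dots\cup A_\lambda$, which has probability at most $1/20$.

Thus the expected number of short rounds is at most $R/20$, and with probability at least $9/10$ at most $R/2$ rounds are short. No "yes" is given before the counter passes $R$. □

**Theorem 3.2** Fix $w\ge k\ge1$. There is a constant $t_0$ such that, for $t_0\le t\le n^k$, learning $k$-decision lists of at most $t$ terms by $w$-decision lists takes $\Theta(n^kt)$ equivalence queries. The whole class takes $\Theta(n^{2k})$ queries.

**Proof** The upper bounds are Theorem 2.2 with $s=O(n^k)$. For the lower bounds let $n$ be large, and put
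$$a=2^w,\qquad r=w+a+1,\qquad F=\left\lfloor\frac{n}{4k(k+1)r}\right\rfloor .$$
A *slot* consists of $k$ groups of $2F$ variables. In a slot, a tuple from $\{0,\dots,2F-1\}^k$ designates the conjunction of one variable from each group. We reserve $r$ disjoint slots for each *type* $(j,e)\in\{0,\dots,k\}\times\{0,1\}$.

Consider the complete $2F$-ary tree of depth $k$. Its nodes of depth $j$ are the tuples $u\in\{0,\dots,2F-1\}^j$. A token is such a node together with a *version* $v$, where $0\le v<F^{k-j}$. The tuple of the token is $u$ followed by the $k-j$ digits of $v$ in base $F$. Its block contains, for $e=0,1$ and each slot of type $(j,e)$, the designated monomial with label $e$. So a block has $2r$ terms, and different blocks share no monomial.

Let $\theta(u)$ count the earlier rounds whose path went through $u$. The root has version $\theta(\text{root})$, and all children of $u$ have version $\lfloor\theta(u)/F\rfloor$. The root is live. A child of a live node is live if its present version has not been spent.

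*Fact 1. If $R\le F^k$, every live node of depth $j$ has version less than $F^{k-j}$. If $j<k$, it has more than $F$ live children.*

The version of the root is unspent and at most $R-1$. Let $u$ be live, with depth $j<k$ and version $v<F^{k-j}$. Versions never decrease, so the earlier paths through $u$ spent distinct versions smaller than $v$. Hence $\theta(u)\le v$, and the children of $u$ have version less than $F^{k-j-1}$. Fewer than $F$ paths have gone through $u$ since the children received this version. So fewer than $F$ of the $2F$ children fail to be live. □

*Fact 2. Every $w$-decision list $h$ has a refutation with $|A|\le a$.*

For a satisfiable monomial $M$, let $0_M$ be the assignment whose ones are exactly the unnegated variables of $M$. Take the first term $\langle M,e\rangle$ of $h$ such that $M$ is satisfiable and $0_M$ satisfies no spent term. The last term of $h$ qualifies, so there is one. Spent monomials are monotone. Therefore any assignment satisfying an earlier term of $h$ also satisfies a spent term.

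Let $A$ be the set of live nodes whose block has a term satisfied by $0_M$. This assignment has at most $w$ ones, so $|A|\le2^w$. Split $B(A)$ into at most $a+1$ sets of siblings, counting the root as one such set. Give each set its own slot, of type $(j,1-e)$ where $j$ is its depth, among the slots that $M$ does not mention. The choice of $r$ allows this.

Obtain $y$ from $0_M$ by setting to 1, in each of these slots, the variables of the monomials of the corresponding siblings. The tuples of siblings differ in only one coordinate, so no other designated monomial becomes true.

Now $y$ satisfies $M$ and no spent term, whence $h(y)=e$. Only nodes of $A\cup B(A)$ have satisfied terms, and those of $B(A)$ have them only with label $1-e$. By $(*)$, the pair $(y,A)$ is a refutation. □

The target has $2r(k+1)R+1$ terms. Take $t_0=2r(k+1)+1$ and
$$R=\min\left\{F^k,\ \left\lfloor\frac{t-1}{2r(k+1)}\right\rfloor\right\}=\Omega(t).$$
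Lemma 3.1 with $L=F^k=\Omega(n^k)$ gives the bound. □

A threshold formula has no first term to attack. We will use instead a sparse assignment on which $|p|$ is largest, together with the doubling argument that Beigel [5] used to bound the weights of perceptrons.

**Definition 3.3** A *code* on $b$ bits consists of monomials over $b$ variables, called *names*. Each name has a *word* in $\{0,1\}^b$ that satisfies it and no other name. There is also a *blank* word $\beta$ that satisfies no name. The code is *two-sided* if the complement $\bar\beta$ satisfies no name either.

We use two codes.

- The *binary code* has as names the $2^b-2$ monomials that specify a string other than $0^b$ and $1^b$. With $\beta=0^b$ it is two-sided.
- The *product code* has $k$ groups of $F$ variables. Its $F^k$ names are the conjunctions of one variable from each group. Its blank is 0 on the first group and 1 elsewhere. It is two-sided if $k\ge2$.

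**Lemma 3.4** There is an integer constant $C_0$ with the following property. Let $w\ge1$ be an integer and $r=150w^5$. Take a code with $\nu\ge2$ names on $b$ bits, and $2r$ disjoint slots of $b$ variables each. Let $C_0w^7\log\nu\le t\le\nu$.

Then there is a set $G$ of at most $2r\nu+1$ terms, whose nonconstant monomials are names placed in slots, together with a random list of at most $t$ terms of $G$ and a teacher, such that every learner asking threshold formulas of degree at most $w$ receives at least
$$\frac{\nu t}{C_0w^{10}\log\nu}$$
counterexamples before any "yes", with probability at least $9/10$. If the code is two-sided, the same holds for threshold formulas of any degree and size at most $2^{w/3}$.

**Proof** Put $H=10w^2$. A token is a group of $H$ names, with *ranks* $1,\dots,H$, and different tokens are disjoint. The block of a token lists, for $i=H,\dots,1$ in this order, its name of rank $i$ in each of the $2r$ slots, with label $i\bmod2$. The set $G$ consists of the terms of all blocks and $\langle1,0\rangle$.

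Let $L=2^d$ be the largest power of two with $4HL\le\nu$, and let
$$R=\left\lfloor\frac{t-1}{2rH(d+1)}\right\rfloor .$$
The live tree is always the complete binary tree with $L$ leaves. It is renewed by replacing the $d+1$ spent tokens with fresh ones, as in path copying for persistent search trees [9]. This uses at most $H(2L+R(d+1))\le\nu$ names, and the target has at most $t$ terms.

For $C_0$ large enough we have $R=\Omega(t/(w^7\log\nu))$ and $\lfloor L/(20w)\rfloor=\Omega(\nu/w^3)$. By Lemma 3.1 it suffices to refute any allowed formula $h$ with $|A|\le w$. Let $p$ be the sum defining $h$. By subtracting a small constant, which does not change $h$, we may assume that $p$ never vanishes. Variables outside the slots are set to 0.

*Fact 1. We can fix $r$ slots to words satisfying no name, so that $p$ becomes a sum of functions that each depend on at most $w$ of the other $r$ slots.*

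If the degree is at most $w$, fix any $r$ slots to $\beta$. In the other case we use a random restriction, in the manner of Krause and Pudlák [15]. Pair up the slots. In each pair, independently, choose one slot at random and fix it at random to $\beta$ or $\bar\beta$. A monomial that meets more than $w$ pairs avoids being falsified with probability less than $(3/4)^w$. Since $2^{w/3}(3/4)^w<1$, some choice falsifies all these monomials. □

A *filling* puts in each of the $r$ free slots either $\beta$ or the word of a name belonging to a live token. No filling satisfies a spent term. Among the fillings with at most $w$ nonblank slots, let $x_0$ maximize $|p|$.

*Fact 2. Every filling $y$ satisfies $|p(y)|\le(2r+1)^w|p(x_0)|$.*

For a set $I$ of free slots, let $y_I$ be $y$ with the other free slots made blank. By Fact 1, $p(y_I)$ is a multilinear polynomial of degree at most $w$ in the indicator vector of $I$. Its coefficient at a set $I$ with $|I|\le w$ is
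$$\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}p(y_{I'}),$$
which has absolute value at most $2^{|I|}|p(x_0)|$. Finally, $\sum_{i\le w}\binom ri2^i\le(2r+1)^w$. □

Let $A$ be the set of nodes with a name written in $x_0$, and let $B=B(A)$. Then $|A|\le w$ and $|B|\le2w+1$. Say that a filling *has rank $i$* if it arises from $x_0$ by writing into blank slots some names of nodes of $B$, all of rank at most $i$, including the rank $i$ name of every node of $B$.

By $(*)$, for every leaf $\ell\notin A$, the first term of $P(\ell)$ satisfied by a filling of rank $i$ has label $i\bmod2$. If $h$ disagrees with this label on one such filling, we have our refutation. Assume then, for a contradiction, that $h$ equals $i\bmod2$ on every filling of rank $i$, for all $i$.

*Fact 3. Let $J=5w^2$ and $1\le i\le H$. Let $x$ be $x_0$ or a filling of rank $i-1$, with $h(x)\ne i\bmod2$ and at least $J|B|$ blank slots. Then writing in at most $J|B|$ of these slots gives a filling $x'$ of rank $i$ with $|p(x')|\ge2|p(x)|$.*

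Choose $J$ disjoint groups of $|B|$ blank slots. For $z\in\{0,1\}^J$, obtain $x(z)$ from $x$ by writing the rank $i$ names of $B$ into each group selected by $z$. If $z\neq0$, then $x(z)$ has rank $i$, so $p(x(z))/p(x)<0$.

This ratio is a polynomial of degree at most $w$ in $z$. By symmetrization [20], its average over the vectors with $j$ ones is $\varphi(j)$, for a polynomial $\varphi$ of degree at most $w$. If the fact fails, then $\varphi(0)=1$ and $-2<\varphi(j)<0$ for $j=1,\dots,J$.

Let $D$ be the maximum of $|\varphi'|$ on $[0,J]$. Then $D\ge1$. Every point of $[0,J]$ is within $1/2$ of an integer, so $\varphi$ maps $[0,J]$ into an interval of length $3+D\le4D$. Theorem 2.3 gives $D\le4Dw^2/J=4D/5$, which is impossible. □

Start from $x_0$ with the rank $i\in\{1,2\}$ for which $h(x_0)\ne i\bmod2$, and apply Fact 3 for $H-1$ consecutive ranks. There is enough room, since $w+(H-1)J(2w+1)\le15w^3H=r$. We reach a filling $y$ with
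$$|p(y)|\ge2^{H-1}|p(x_0)|\ge2^{9w^2}|p(x_0)|.$$
But $2r+1\le301w^5<2^{9w}$, so this contradicts Fact 2. □

**Theorem 3.5**

(a) There is a constant $C$ such that the following holds whenever $S\ge4$ and $(\log S)^C\le t\le s\le S$. For some set $G$ of at most $s$ terms over $O(\log^6S)$ variables, learning the lists of at most $t$ terms of $G$ by threshold formulas of size $S$ takes at least $st/(\log S)^C$ queries.

(b) For each $k$ there is a constant $C$ such that the following holds whenever $n\ge4$ and $(w\log n)^C\le t\le n^k$. Learning $k$-decision lists of at most $t$ terms by threshold formulas of degree $w$ takes at least $n^kt/(w\log n)^C$ queries. If $k\ge2$, this also holds for threshold formulas of any degree and size at most $2^{w/3}$.

**Proof** For (a), take $w=\lceil3\log S\rceil$ and $\nu=\lfloor(s-1)/(2r)\rfloor$ names of the binary code on $\lceil\log s\rceil$ bits. For (b), take the product code with $F=\lfloor n/(2rk)\rfloor$, so that $\nu\ge n^k/(4rk)^k$. Apply Lemma 3.4 with $\min(t,\nu)$ in place of $t$. This number is at least $t/(4r)$ in (a) and at least $t/(4rk)^k$ in (b). The hypotheses of the lemma and the stated bounds follow when $C$ is large. □

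For instance, Lemma 3.4 with $w=1$ shows that learning 1-decision lists by halfspaces takes $\Omega(n^2/\log n)$ queries. Some lower bound on $t$ is needed in Theorem 3.5, since Winnow [19] uses only $2^{O(t)}\log s$ queries (see [14]).

## 4 Lists with terms of low complexity

From now on the learner receives $n$ and an integer $\kappa\ge2$. It may draw labeled examples from $\mathbf m_n$, and it may ask threshold formulas.

We first make the sampling stage of [6] economical. That procedure forms a monomial from every pair of examples. Ours combines examples only when they carry the same tag. Write a monomial with $2n$ bits, and cut it into four pieces of $\lceil n/2\rceil$ bits, padding with zeros. Read an example as three fields: $\lfloor n/2\rfloor-2$ bits of the form $\pi10\cdots0$, two bits of *index*, and a piece. The string $\pi$ is its *tag*. Examples whose first field is all zeros are ignored. Below, $\gamma>0$ is a constant.

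```
function Collect_terms (N) ret G : set of terms
Draw N examples; G := the empty set
for each tag of length at most kappa that occurs do
    Keep the strings that make up at least a fraction gamma
      of the draws with this tag
    for each four kept strings with indices 0, 1, 2, 3 do
        If their pieces spell a monomial M, add <M,0> and <M,1> to G
    endfor
endfor
return G
endfunction
```

**Lemma 4.1** Let $\kappa\le n/2-4$. For a suitable $\gamma$ and $N=O(\kappa2^\kappa)$, *Collect_terms* returns $O(2^\kappa)$ terms. With probability at least $9/10$ they include all terms with $K(M|n)\le\kappa$.

**Proof** There are fewer than $2^{\kappa+1}$ tags, and each contributes at most $2\gamma^{-4}$ terms.

Let $\pi$ be a shortest program for $M$ given $n$, with $|\pi|\le\kappa$. The four strings with tag $\pi$ that spell $M$ have complexity at most $|\pi|+O(1)$ given $n$. So each has probability at least $\alpha_12^{-|\pi|}$, for a constant $\alpha_1>0$.

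The total $\mu$-mass of the examples with a given tag is an enumerable conditional semimeasure on tags. Moreover, $K(\pi|n)\ge K(M|n)-O(1)=|\pi|-O(1)$. So the tag $\pi$ has probability at most $\alpha_22^{-|\pi|}$, for a constant $\alpha_2\ge\alpha_1$.

By Chernoff bounds, each of the four strings is drawn at least $N\alpha_12^{-|\pi|}/2$ times and the tag at most $2N\alpha_22^{-|\pi|}$ times, except with probability $5\exp(-N\alpha_12^{-\kappa}/8)$. Then all four strings are kept, if $\gamma=\alpha_1/(4\alpha_2)$. A union bound over at most $2^\kappa$ monomials finishes the proof. □

If time is free, sampling can be omitted.

**Lemma 4.2** A program learns $\mathcal D(n,\kappa)$ with no examples and $O(8^\kappa)$ queries, each a list of $O(2^\kappa)$ terms, within $BB(\kappa+O(\log\kappa)\,|\,n)$ steps.

**Proof** Start with $G=\{\langle1,0\rangle,\langle1,1\rangle\}$. Run *Learn_Dlist* within the time and the $|G|^2+1$ queries that Theorem 2.2 allows. If it fails, some monomial of the target is missing. In that case dovetail all programs of length at most $\kappa$ on input $n$ until a new monomial appears. Add its two terms to $G$ and repeat. There are at most $2^\kappa$ repetitions.

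A bound on the total time can be computed from $n$, $\kappa$ and the slowest halting program of length at most $\kappa$. This bound has complexity at most $\kappa+O(\log\kappa)$ given $n$. □

For the lower bounds, we must prevent the labels of the examples from revealing the target.

**Lemma 4.3** Let $\sigma\ge2$ be an integer, $w=3\sigma$ and $r=150w^5$. Let $C_0w^7b\le t\le2^b-2$ and $n\ge2rb+\sigma+5$. Consider a learner that draws at most $2^\sigma$ labeled examples from an arbitrary fixed distribution and asks queries of size at most $2^\sigma$. There are a target and a teacher for which the probability of a "yes" among the first
$$\frac{(2^b-2)\,t}{C_0w^{10}b}$$
queries is less than $1/7$. The target has at most $t+\sigma+5$ terms, and its monomials satisfy $K(M|n)\le b+O(\log(\sigma b))$.

**Proof** Choose $z\in\{0,1\}^{\sigma+5}$ uniformly. The target begins with the one-literal terms $\langle x_i\ne z_i,0\rangle$ for $i\le\sigma+5$. It continues with the random list of Lemma 3.4 for the binary code, on consecutive slots of the remaining variables. A monomial is specified by $\sigma$, $b$, and either a literal among the first $\sigma+5$ variables or a slot and a word. This gives the complexity bound.

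The teacher substitutes $z$ into each query, consults the teacher of Lemma 3.4, and prefixes $z$ to the counterexample. If there is none, it answers in any correct way.

Suppose first that all drawn examples are given label 0. For each fixed $z$ they are then merely coins, so Lemma 3.4 bounds the probability of an early "yes" by $1/10$. The true experiment differs from this one only if some drawn example begins with $z$. That has probability at most $2^\sigma2^{-\sigma-5}=1/32$. As $1/10+1/32<1/7$, averaging gives a fixed target and teacher. □

**Theorem 4.4**

(a) If $\kappa\le n/2-4$, then $\mathcal D(n,\kappa)$ can be learned in time polynomial in $n$ and $2^\kappa$, with $O(\kappa2^\kappa)$ examples and $O(2^\kappa t)$ queries, where $t$ is the length of the target. Each query is a list of $O(2^\kappa)$ terms.

In the next two parts, $\sigma$ is an integer with $\kappa\le\sigma\le n^{1/7}$, and queries have size at most $2^\sigma$.

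(b) There is a constant $C$ such that, if $\sigma^C\le t\le2^\kappa$, every learner with at most $2^\sigma$ examples needs $2^\kappa t/\sigma^C$ queries for the lists of $\mathcal D(n,\kappa)$ with at most $t$ terms.

(c) For every program there is a constant $C$ with the following property. If $\sigma^C\le2^\kappa$ and $j=\kappa-\lceil C\log\sigma\rceil$, the program does not learn $\mathcal D(n,\kappa)$ within $2^j$ examples, $2^\sigma$ queries and $BB(j|n)$ steps. It fails on a list of at most $\sigma^9$ terms.

**Proof** Part (a) follows from Lemma 4.1 and Theorem 2.2.

In (b) and (c) we have $\sigma^C\le2^\sigma$, which forces $\sigma\ge C$. So we may assume that $\sigma$ is large. In particular, $2rb+\sigma+5=O(\sigma^6)$ is at most $n$ whenever $b\le2\sigma$.

For (b), take $b=\kappa-\lceil C_1\log\sigma\rceil$, with the constant $C_1$ so large that the targets of Lemma 4.3 belong to $\mathcal D(n,\kappa)$. Apply that lemma with $t'=\min\{\lfloor t/2\rfloor,2^b-2\}$ in place of $t$. We have $t'\ge t/\sigma^{C_1+2}$ and $t'+\sigma+5\le t$. For large $C$ the hypotheses of the lemma hold, and its bound is at least $2^\kappa t/\sigma^C$.

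For (c) we use an idea of Li and Vitányi [17]: the first input on which a program behaves badly is simple. Here neither the time bound nor the distribution is computable, so both must be described. One number of about $j$ bits of complexity will describe both.

Let $\mu_T$ be the rational approximation of $\mu(\cdot|n)$ from below after $T$ stages of its enumeration. Let $Q_T$ be its normalization on $\{0,1\}^n$.

*Fact 1. There is $T\ge BB(j|n)$ with $K(T|n)\le j+O(\log\sigma)$ such that $Q_T$ is within total variation distance $2^{-j}/4$ of $\mathbf m_n$.*

Fix an integer $c_1$ with $2^{-c_1}\le\alpha/4$, and put $\delta=2^{-j-c_1}$. Let $\zeta$ be the largest multiple of $\delta$ strictly below $Z_n$. Let $\tau$ be the first stage at which the mass enumerated on $\{0,1\}^n$ reaches $\zeta$. Since $\zeta$ is given by $j+c_1$ bits, $K(\tau|n)\le j+O(\log\sigma)$.

Take $T=\max\{\tau,BB(j|n)\}$. It equals one of these two numbers, so it obeys the same complexity bound. Also $\mathbf m_n\ge(1-\delta/Z_n)Q_T$ pointwise. Hence the distance is at most $\delta/Z_n\le2^{-j}/4$. □

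Stop the program when it is about to exceed $T$ steps, $2^j$ examples, $2^\sigma$ queries or query size $2^\sigma$. For a list $f$ and a distribution $Q$ of the examples, let $\rho(f,Q)$ be the minimum, over all teachers, of the probability that the stopped program is answered "yes".

*Fact 2. Some $f\in\mathcal D(n,\kappa)$ with at most $\sigma^9$ terms has $\rho(f,Q_T)<1/7$.*

Apply Lemma 4.3 to the stopped program and $Q_T$, with $b=2\sigma$ and $t=C_0w^7b$. For large $\sigma$ its query bound $(2^{2\sigma}-2)/w^3$ exceeds $2^\sigma$, and its target has at most $\sigma^9$ terms. So there are lists of this length with $\rho(f,Q_T)<1/7$. Let $f$ be the lexicographically first.

The stopped program has finitely many possible runs, and only finitely many teachers need to be considered. Thus $\rho(\cdot,Q_T)$ is rational and can be computed exactly from $n,\kappa,\sigma,j$ and $T$. Each monomial of $f$ is determined by these data and its position in $f$. Its complexity given $n$ is therefore at most $j+C'\log\sigma$, where $C'$ depends on the program but not on $C$. This is at most $\kappa$ when $C\ge C'$. □

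Replacing $Q_T$ by $\mathbf m_n$ in at most $2^j$ draws changes any probability by at most $1/4$. Hence $\rho(f,\mathbf m_n)<1/7+1/4<2/3$. Since $T\ge BB(j|n)$, part (c) follows. □

By Lemma 4.2, the argument of $BB$ in part (c) is optimal up to an additive $O(\log\sigma)$.

**Corollary 4.5** Consider learners that use polynomially many examples and polynomially many queries of polynomial size. Fix $c>0$, let $\kappa=\lfloor c\log n\rfloor$, and let $n$ be large.

1. $O(n^c\log n)$ examples and $O(n^ct)$ queries suffice to learn $\mathcal D(n,\kappa)$ in polynomial time.
2. For $\mathrm{polylog}(n)\le t\le2^\kappa$, every such learner needs $n^ct/\mathrm{polylog}(n)$ queries on lists of at most $t$ terms.
3. Every such program whose time is bounded by a computable function of $n$ needs $n^c/\mathrm{polylog}(n)$ examples. Without the time bound, no examples are needed.

If instead $\kappa/\log n\to\infty$, no such learner learns $\mathcal D(n,\kappa)$, even on lists of polylogarithmic length.

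**Proof** Apply Theorem 4.4 with $\sigma$ a large multiple of $\lceil\log n\rceil$, and Lemma 4.2. For item 3, a computable function $g$ has $K(g(n)|n)=O(1)$, so $g(n)\le BB(j|n)$ for large $n$. For the last statement, $\mathcal D(n,\kappa)$ eventually contains the class for every fixed $c$, and item 2 applies to it. □

## 5 Conclusions

The quadratic upper bound for decision lists is due to Castro [6] and, independently, Simon [23]. It is closely related to the algorithm of Helmbold, Sloan and Warmuth for nested differences [13]. We have shown that, for all but very short targets, it cannot be substantially improved while the hypotheses remain thresholds of monomials. Some restriction on the hypotheses is necessary, because the halving algorithm [19] uses $O(t\log s)$ queries.

The closest earlier lower bounds are Angluin's approximate fingerprints for DNF [2], sharpened by Hellerstein, Kletenik, Sellie and Servedio [12]. A refutation within one round is a fingerprint in her sense. However, a disjunction of monomials from $G$ can be learned with $s+1$ queries, so DNF targets cannot yield the product $st$. The general lower bounds, by the Littlestone dimension [19] and by the strong consistency dimension [4], are both $O(s\log s)$ for lists over $G$. Other classes are known to need about the product of these two dimensions: see [11], and Auer's bound for rectangles [3]. The new ingredient here is the renewable tree, which restores the fingerprints after each success of the learner at the cost of one path.

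Tradeoffs between examples and time were obtained under cryptographic assumptions by Decatur, Goldreich and Ron [8]. The one in Corollary 4.5 needs no assumption, and it runs from polynomial time to busy beaver time. It identifies what the examples contribute in [6]: they supply the outputs of short programs that the learner has no time to run. For related uses of Kolmogorov complexity in learning, see Castro and Balcázar's extension of [6] to simple decision lists [7], and the survey [10].

Our lower bounds concern exact identification without membership queries. They do not bound the cost of simple pac-learning itself. We have not optimized the polylogarithmic factors, and we do not know whether the last statement of Theorem 3.5(b) holds for $k=1$.
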